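\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\so}{\sigma_{\mathrm{opt}}^2}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\kl}{kl}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{On the sub-Gaussianity of randomly rotated matrices:\\
a Kearns--Saul inequality for HCIZ integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $B$ be an $n\times n$ Hermitian matrix and $U$ a Haar orthogonal, unitary or symplectic matrix. The moment-generating function of $UBU^*$ is the Harish-Chandra--Itzykson--Zuber (HCIZ) integral. We prove a sub-Gaussian bound for it, valid for every $n\ge2$ and at every rank, in terms of any concave majorant of a variance function built from the $R$-transform of $B$. When this variance function is itself concave, the bound is optimal as $n\to\infty$, and the whole matrix has asymptotically the same optimal proxy variance as one diagonal entry. This covers random projections and matrix Beta distributions with integer degrees of freedom, for which the entry is a scalar Beta variable. It yields a Kearns--Saul inequality for all HCIZ integrals, with the asymptotically best constant given the range and the mean of the spectrum. The proof integrates a differential inequality for the entropy along a ray through the critical points of a characteristic polynomial. By a separate argument, we show that the Haar measures on $O(n)$, $U(n)$ and $Sp(n)$ are strictly sub-Gaussian for every $n$.
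\end{abstract}

\section{Introduction}

Optimal sub-Gaussian constants are known for only a few families of distributions, most of them scalar. Two examples are the Bernoulli distribution \cite{KS} and the Beta distribution, for which Marchal and Arbel \cite{MA} found the optimal constant and settled a conjecture of Elder \cite{El}. Beta variables and Dirichlet averages are also the diagonal entries of randomly rotated matrices. If $U$ is Haar distributed and $B$ is Hermitian, then $(UBU^*)_{11}$ is a Dirichlet average of the eigenvalues of $B$, and it is Beta distributed when $B$ is a projection. We ask how much of its concentration is inherited by the whole matrix $UBU^*$.

Throughout, $\F$ denotes the real numbers, the complex numbers or the quaternions, and $\beta\in\{1,2,4\}$ is its real dimension. Matrices carry the inner product $\langle A,X\rangle=\Re\tr(A^*X)$ and the associated Frobenius norm $\|A\|$.

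\begin{defi}[Sub-Gaussian matrices]
A random matrix $X$ is $\sigma^2$-sub-Gaussian if
\[
\E\exp\langle A,X-\E X\rangle\le\exp\big(\sigma^2\|A\|^2/2\big)\quad\text{for every matrix }A.
\]
The least such $\sigma^2$ is the optimal proxy variance $\so(X)$. We call $X$ strictly sub-Gaussian if the inequality holds with $\sigma^2\|A\|^2$ replaced by $\Var\langle A,X\rangle$.
\end{defi}

For $X=UBU^*$, the expectation $\E\exp\langle A,X\rangle$ is the HCIZ integral \cite{HC,IZ}. Its behavior for large $n$ depends on the rank of $A$. At rank one it is governed by Voiculescu's $R$-transform \cite{GM}; see also \cite{Pe} for a non-asymptotic bound on Dirichlet averages. At rank $o(n)$ it splits into rank one contributions \cite{CS,HK}. At rank proportional to $n$ this splitting fails, and the limit is the value of a variational problem over paths of measures \cite{GZ}, which is rarely explicit. We show that the rank one theory still controls the integral at every rank and in every dimension.

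Here is the simplest instance. By Hoeffding's lemma \cite{Ho}, a variable in $[0,1]$ is $\frac14$-sub-Gaussian, and Kearns and Saul \cite{KS} found the best constant when the mean is given. We prove that if the eigenvalues of $B$ lie in $[0,1]$ and have mean $p\in(0,1)$, then for all $n\ge2$ and all Hermitian $A$,
\begin{equation}\label{eq:KS}
\log\E\exp\langle A,UBU^*\rangle\le p\tr A+\frac{n+1}{\beta(n-1)^2}\,v(p)\,\|A\|^2,
\qquad v(p)=\sup_{\substack{0<m<1\\ m\ne p}}\frac{(m-p)^2}{2\kl(p,m)},
\end{equation}
where $\kl(p,m)=p\log\frac pm+(1-p)\log\frac{1-p}{1-m}$. One has $v(p)\le v(\frac12)=\frac14$. As $n\to\infty$, the constant $v(p)$ cannot be lowered, even for $A$ of rank one. Thus the scalar constant of \cite{MA} is asymptotically the right one for all HCIZ integrals.

The usual route to such bounds is concentration of measure on compact groups, through Ricci curvature or log-Sobolev inequalities \cite{GrM,AGZ,Me}. In the setting of \eqref{eq:KS} it gives a proxy variance asymptotic to $4/(\beta n)$, which is at least eight times too large. It also sees $B$ only through the range of its spectrum. Similarly, it is classical that $U$ itself is $(C/n)$-sub-Gaussian \cite{MP}, and that the low moments of $\tr U$ are exactly Gaussian \cite{DS}. To our knowledge, the optimal proxy variance of $U$ has not been determined before.

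We work instead with the dual form of sub-Gaussianity, in the spirit of \cite{BG}: a bounded matrix $X$ with law $\mu$ is $\sigma^2$-sub-Gaussian if and only if
\begin{equation}\label{eq:dual}
\|\E_\nu X-\E_\mu X\|^2\le 2\sigma^2 D(\nu\|\mu)\quad\text{for every law }\nu,
\end{equation}
where $D$ is the Kullback--Leibler divergence. Marchal and Arbel asked whether inequalities of this type could account for the dependence of their constant on the mean, as the refined Pinsker inequality of \cite{OW} does for the Bernoulli distribution. The constant $v(p)$ is again a best constant in the binary Pinsker inequality, now with the two arguments of the divergence exchanged.

The paper is organized as follows. The two main theorems are stated in Section~\ref{sec:results}. The Haar matrix, whose odd moments vanish, is treated in Section~\ref{sec:haar} by comparing even moments. The matrix $UBU^*$ has no such symmetry, and Section~\ref{sec:orbit} treats it by a differential inequality. Section~\ref{sec:other} draws consequences for matrix Beta and Dirichlet distributions, for weights of representations, and for group synchronization.

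\section{Optimal proxy variances for Haar and randomly rotated matrices}

\subsection{Notations and main results}\label{sec:results}

Let $U$ be Haar distributed on the group $O(n)$, $U(n)$ or $Sp(n)$ of unitary $n\times n$ matrices over $\F$. Put $\tau=\beta/2$ and $\theta=\tau n$. The squared moduli of the entries of a row of $U$ have the $\Dir(\tau,\dots,\tau)$ distribution.

Let $B$ be Hermitian with eigenvalues $b_1,\dots,b_n$, not all equal, and write
\[
p=\frac1n\sum_jb_j,\qquad \I=(\min_jb_j,\max_jb_j),\qquad G(\zeta)=\frac1n\sum_j\frac1{\zeta-b_j}.
\]
Outside $\overline\I$, the function $\zeta\mapsto\zeta-1/G(\zeta)$ has derivative $1+G'/G^2<0$. It tends to $p$ at infinity and extends continuously to fix the endpoints of $\I$. Hence for $m\in\I\setminus\{p\}$ there is a unique real $\zeta=\zeta(m)\notin\overline\I$, smooth in $m$, with
\begin{equation}\label{eq:zeta}
(\zeta-m)\,G(\zeta)=1 .
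\end{equation}
Consider the probability weights
\begin{equation}\label{eq:q}
q_j=\frac{\zeta-m}{n(\zeta-b_j)},\qquad\text{which satisfy}\qquad q_j-\frac1n=\frac{q_j(b_j-m)}{\zeta-m}.
\end{equation}
Under these weights the eigenvalues have mean $m$ and variance
\[
V_B(m)=(m-p)\,(\zeta(m)-m).
\]
We extend $V_B$ continuously by $V_B(p)=\frac1n\sum_j(b_j-p)^2$. This is the variance function of the free exponential family generated by the spectrum \cite{Br}. In terms of the $R$-transform, defined by $R_B(G(\zeta))=\zeta-1/G(\zeta)$, it reads
\[
V_B(R_B(\lambda))=\frac{R_B(\lambda)-p}{\lambda},\qquad \lambda\in\R\setminus\{0\}.
\]
Finally, for a positive continuous function $V$ on $\I$, set
\[
v[V]=\sup_{m\in\I\setminus\{p\}}\frac{(m-p)^2}{2J_V(m)},\qquad J_V(m)=\int_p^m\frac{t-p}{V(t)}\,dt .
\]
Note that $v[V]\le\sup V$.

\begin{thm}[Proxy variance of a randomly rotated matrix]\label{thm:1}
Let $n\ge2$, let $B$ be Hermitian and not scalar, and let $X=UBU^*$.
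\begin{enumerate}
\item[(i)] For every concave function $V\ge V_B$ on $\I$,
\[
\so(X)\le\frac{n+1}{\tau(n-1)^2}\;v[V].
\]
\item[(ii)] There is a sequence $\varepsilon_n\to0$, independent of $B$ and $\beta$, such that
\[
\so(X)\ge\so(X_{11})\ge\frac{v[V_B]-\varepsilon_n|\I|^2}{\tau n}.
\]
\end{enumerate}
In particular, uniformly over the matrices $B$ for which $V_B$ is concave, both $\theta\so(X)$ and $\theta\so(X_{11})$ equal $v[V_B]+o(1)|\I|^2$ as $n\to\infty$.
\end{thm}

If the spectrum lies in $[0,1]$, then $V_B(m)\le m(1-m)$, because $V_B(m)$ is the variance of a law on $[0,1]$ with mean $m$. Equality holds for projections. For $V(t)=t(1-t)$ one has $J_V(m)=\kl(p,m)$. Moreover $v(p)\ge1/(32\log4)$, as seen by taking $m=\frac14$ or $m=\frac34$. This gives the following.

\begin{cor}[Kearns--Saul inequality for HCIZ integrals]\label{cor:1}
Inequality \eqref{eq:KS} holds for all $n\ge2$ and all $B$ with spectrum in $[0,1]$ and mean $p\in(0,1)$. If $B$ is a projection of rank $k$, the three quantities
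\[
\so\big(\Beta(\tau k,\tau(n-k))\big)\ \le\ \so(UBU^*)\ \le\ \frac{n+1}{\tau(n-1)^2}\,v(k/n)
\]
are asymptotically equivalent as $n\to\infty$, uniformly in $1\le k\le n-1$.
\end{cor}

A constant $V$ gives another useful case. If $(R_B(\lambda)-p)/\lambda\le s^2$ for all $\lambda\neq0$, then $UBU^*$ has proxy variance $s^2(n+1)/(\tau(n-1)^2)$. This can be much smaller than the bound in terms of the range.

For the Haar matrix itself, the answer is exact in every dimension.

\begin{thm}[Optimal proxy variance of a Haar matrix]\label{thm:2}
Let $n\ge1$ and let $Z$ be a standard real Gaussian variable. For every $n\times n$ matrix $A$ over $\F$ and every integer $k\ge1$, the inequality
\begin{equation}\label{eq:dom}
\E\,\varphi(\langle A,U\rangle)\le\E\,\varphi\Big(\frac{\|A\|}{\sqrt{\beta n}}\,Z\Big)
\end{equation}
holds for $\varphi(t)=t^{2k}$. Consequently $U$ is strictly sub-Gaussian and $\so(U)=1/(\beta n)$. If $A$ is singular, \eqref{eq:dom} also holds for every $C^2$ function $\varphi$ whose second derivative is convex and of polynomial growth.
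\end{thm}

For $O(1)$ this is Hoeffding's lemma for a random sign. For $A$ of rank one it is the strict sub-Gaussianity of $\Beta(\alpha,\alpha)$ with $\alpha=(\beta n-1)/2$, proved in \cite{MA}.

\subsection{Haar matrices are strictly sub-Gaussian}\label{sec:haar}

By the singular value decomposition we may take $A$ diagonal, with nonzero entries $s_1,\dots,s_r>0$. We let the dimension vary. For $N\ge r$, write $\E_N$ for the expectation over a Haar matrix of size $N$, and put $T_s=\sum_{i\le r}s_i\Re U_{ii}$. Everything follows from the inequality
\begin{equation}\label{eq:key}
\sum_{i=1}^r\frac1{s_i}\frac{\partial}{\partial s_i}\E_N\varphi(T_s)\le\frac r{\beta N}\,\E_N\varphi''(T_s).
\end{equation}
We prove it for convex $\varphi''$ when $N>r$, and for $\varphi(t)=t^{2k}$ when $N=r$.

\medskip\noindent\emph{The case $N>r$.}
We use the spare column $c=(U_{1N},\dots,U_{rN})^\top$. Fix $i\le r$ and a unit $\omega\in\F$. Rotate columns $i$ and $N$ of $U$ so that $\dot U_{ii}=U_{iN}\bar\omega$ and $\dot U_{iN}=-U_{ii}\omega$. With $\eta=\Re(U_{iN}\bar\omega)$, we have $\dot T_s=s_i\eta$ and $\dot\eta=-\Re U_{ii}$. The expectation of $\eta\,\varphi'(T_s)$ is invariant under the rotation, so
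\[
s_i\,\E_N[\eta^2\varphi''(T_s)]=\E_N[\Re U_{ii}\,\varphi'(T_s)].
\]
Divide by $s_i$, and sum over $i$ and over $\omega$ in a real orthonormal basis of $\F$:
\begin{equation}\label{eq:column}
\beta\sum_{i=1}^r\frac1{s_i}\frac{\partial}{\partial s_i}\E_N\varphi(T_s)=\E_N\big[|c|^2\varphi''(T_s)\big].
\end{equation}

Now $c=\sqrt\gamma\,e$, where $\gamma\sim\Beta(\tau r,\tau(N-r))$ and $e$ is an independent uniform unit vector of $\F^r$. Given $c$, the upper left $r\times(N-1)$ block of $U$ is distributed as $(I-cc^*)^{1/2}$ times the first $r$ rows of a Haar matrix of size $N-1$. Therefore
\begin{equation}\label{eq:cond}
\E_N[\varphi''(T_s)\mid c]=\E_{N-1}\varphi''(T_{s'}),
\end{equation}
where the $s_i'^2$ are the eigenvalues of $\diag(s)(I-\gamma ee^*)\diag(s)$. These eigenvalues are nonincreasing in $\gamma$. The right side of \eqref{eq:cond} is convex and even in each $s_i'$, hence nondecreasing in each $s_i'\ge0$. So it is nonincreasing in $\gamma$, and is negatively correlated with $\gamma$. Since $\E\gamma=r/N$, \eqref{eq:column} gives \eqref{eq:key}.

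\medskip\noindent\emph{The case $N=r$.}
There is no spare column, so we let $N$ decrease to $r$ through real values. For integers $N\ge r$, the classical expansion of the Bessel function of matrix argument (\cite[Theorem 7.4.1]{Mu} for $\beta=1$, \cite[Chapter XVI]{FK} in general) states that
\begin{equation}\label{eq:zonal}
M_k^N(s):=\E_NT_s^{2k}=\frac{(2k)!}{4^kk!}\sum_\kappa\frac{C_\kappa(s_1^2,\dots,s_r^2)}{\prod_{i=1}^r(\tau(N-i+1))_{\kappa_i}} .
\end{equation}
Here $\kappa$ runs over the partitions of $k$ with at most $r$ parts, and $(\cdot)_j$ is the rising factorial. The zonal polynomials $C_\kappa$ are symmetric, independent of $N$, and nonnegative on $\R_+^r$. We take \eqref{eq:zonal} as the definition of $M_k^N$ for real $N>r-1$. It is then nonnegative and rational in $N$.

For integers $N>r$, \eqref{eq:column} and \eqref{eq:cond} give
\[
M_{k-1}^N(s)-\frac{\beta}{2k(2k-1)}\sum_{i=1}^r\frac1{s_i}\frac{\partial M_k^N}{\partial s_i}(s)=\E\big[(1-\gamma)\,M_{k-1}^{N-1}(s')\big].
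\]
Both sides are rational in $N$, because $M^{N-1}_{k-1}(s')$ is a polynomial in $\gamma$ and the moments of $\gamma$ are rational in $N$. The identity therefore holds for all real $N>r$, and for these $N$ its right side is nonnegative. Its left side is continuous at $N=r$. Letting $N\downarrow r$ proves \eqref{eq:key} for $N=r$ and $\varphi(t)=t^{2k}$.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:2}.}
Let $\mu_k$ be the maximum of $\E\langle A,U\rangle^{2k}$ over $\|A\|=1$, and let $s_1,\dots,s_r$ be the nonzero singular values of a maximizer. The Lagrange condition and homogeneity give $\partial M_k^n/\partial s_i=2k\mu_ks_i$. By \eqref{eq:key} with $N=n$,
\[
2kr\,\mu_k\le\frac r{\beta n}\,2k(2k-1)\,\mu_{k-1}.
\]
Hence $\mu_k\le(2k-1)!!/(\beta n)^k$, which is \eqref{eq:dom} for $t^{2k}$. The odd moments vanish and $\Var\langle A,U\rangle=\|A\|^2/(\beta n)$. Summing the exponential series proves strict sub-Gaussianity.

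Now let $A$ be singular and $\varphi''$ convex. Put $\varphi_t=\E\varphi(\cdot+\sqrt tZ)$, so that $\varphi_t''$ is convex and $\partial_t\varphi_t=\varphi_t''/2$. For $\varepsilon>0$, maximize $\E_n\varphi_t(T_s)-\varepsilon|s|^2$ over the compact set
\[
\{(s,t)\in\R_+^{n-1}\times\R_+:\ |s|^2+\beta nt=\|A\|^2\}.
\]
Suppose that a maximizer has $r\ge1$ nonzero coordinates $s_i$. Move them with $\dot s_i=-1/s_i$, and take $\dot t=2r/(\beta n)$. By \eqref{eq:key}, the objective increases at rate at least $2r\varepsilon$, a contradiction. So the maximum is at $s=0$, and letting $\varepsilon\to0$ gives \eqref{eq:dom}. \qed

\begin{rem}
For singular $A$, Theorem~\ref{thm:2} gives Khintchine's inequality with the Gaussian constant for every real exponent at least $3$. This can fail at full rank: on $O(2)$ one has $\E|\tr U|^3=16/(3\pi)>\E|Z|^3$. Also, $O(n)$ cannot be replaced by $SO(n)$, since $\E(\tr U)^3=1$ on $SO(3)$.
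\end{rem}

\subsection{Proxy variance of a randomly rotated matrix}\label{sec:orbit}

\subsubsection{Connection with a differential inequality}

The law of $X=UBU^*$ is invariant under conjugation and its trace is constant. It is thus enough to consider $A=\diag(a)$ with $a$ in the hyperplane $H=\{a\in\R^n:\sum_ia_i=0\}$. Set
\[
K(a)=\log\E\exp\sum_ia_iX_{ii},
\]
and let $\E_a$ be the expectation under the corresponding tilted law.

The vector $(X_{ii}-p)_i$ is bounded and lies in $H$. Its support contains all permutations of $(b_i-p)_i$, so it spans $H$ affinely. Let $\Omega$ be the interior in $H$ of the convex hull of this support. By the standard theory of exponential families \cite[Chapter 3]{Bro}, the map $a\mapsto\nabla K(a)=(\E_aX_{ii}-p)_i$ is a diffeomorphism from $H$ onto $\Omega$. The Legendre transform $K^*$ is smooth, convex and symmetric on $\Omega$, with $K^*(0)=0$ and $\nabla K^*=(\nabla K)^{-1}$. Part (i) of Theorem~\ref{thm:1} is equivalent to
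\begin{equation}\label{eq:goal}
K^*(y)\ge\frac{\tau(n-1)^2}{n+1}\,\frac{|y|^2}{2v[V]},\qquad y\in\Omega .
\end{equation}

\begin{lem}\label{lem:ward}
If $y=\nabla K(a)$ and $i\ne j$, then $(a_i-a_j)\,\E_a|X_{ij}|^2=\tau(y_i-y_j)$.
\end{lem}

\begin{proof}
For a unit $\omega\in\F$, conjugate $X$ by the one-parameter group generated by $\omega E_{ij}-\bar\omega E_{ji}$, where the $E_{ij}$ are the matrix units. With $\eta=\Re(X_{ij}\bar\omega)$, we have $\dot X_{ii}=-\dot X_{jj}=2\eta$ and $\dot\eta=X_{jj}-X_{ii}$. The other diagonal entries are fixed. Invariance of $\E[\eta\exp\sum_la_lX_{ll}]$ gives $2(a_i-a_j)\E_a\eta^2=y_i-y_j$. Sum over $\omega$ in a real orthonormal basis of $\F$.
\end{proof}

The next lemma brings in the $R$-transform. For a spectrum in $[0,1]$ and $V(t)=t(1-t)$, the bound by $\E_aV(X_{ii})$ is immediate from $X^2\preceq X$. So the lemma is not needed for \eqref{eq:KS}.

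\begin{lem}\label{lem:row}
For every $a$ and $i$, one has $\E_a\sum_{j\ne i}|X_{ij}|^2\le\E_aV_B(X_{ii})$.
\end{lem}

\begin{proof}
Take $i=1$. Adding a constant to $a$ does not change the tilted law, so we may assume $a_1=0$. The vector $u=U^*e_1$ is uniform on the unit sphere of $\F^n$. Write $[\phi]=u^*\phi(B)u$ for the mean of a function $\phi(b)$ under the spectral measure of $u$, and set
\[
\xi=X_{11}=[b],\qquad w=Bu-\xi u,\qquad S=|w|^2=[(b-\xi)^2]=\sum_{j\ne1}|X_{1j}|^2 .
\]
Let $B_u$ be the compression of $B$ to $u^\perp$. Under the tilted law, $u$ has a smooth density proportional to $f(u)=F(B_u)$. Here $F$ is the HCIZ integral in dimension $n-1$ with first argument $\diag(a_2,\dots,a_n)$. We integrate by parts along a vector field that preserves $\xi$ and decreases $f$.

\emph{Directions in which $f$ decreases.} The function $F$ is convex and invariant under conjugation, so its gradient $F'(B_u)$ is a nondecreasing function of $B_u$. Move $u$ with velocity $h\in u^\perp$ by the rotation generated by $hu^*-uh^*$. Up to conjugation, $B_u$ then moves with velocity $-wh^*-hw^*$. Suppose that
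\begin{equation}\label{eq:good}
h=\psi(B_u)w,\quad\text{with $\psi$ nondecreasing and } w^*\psi(B_u)w=0 .
\end{equation}
Then $\dot f=-2w^*F'(B_u)\psi(B_u)w\le0$, by Chebyshev's inequality for two nondecreasing functions under the spectral measure of $w$.

\emph{The vector field.} On the sphere we have
\[
\nabla[\phi]=2(\phi(B)-[\phi])u,\qquad
\tfrac14\nabla[\phi]\cdot\nabla[\psi]=[\phi\psi]-[\phi][\psi],\qquad
\tfrac14\Delta[\phi]=\theta\Big(\frac1n\sum_j\phi(b_j)-[\phi]\Big).
\]
Fix a real $\zeta\notin\overline\I$. Put $g(b)=1/(\zeta-b)$ and $\tilde g=g-[g]$, and let
\[
C=[(b-\xi)\tilde g]=(\zeta-\xi)[g]-1 .
\]
We work on the open set where $\xi\notin\{b_1,\dots,b_n,p\}$. There $S>0$, and $C>0$ because $g$ is increasing on $\overline\I$. Define
\[
Y=\frac SC\,\nabla[g]-\nabla\xi,\qquad\text{so that}\qquad Y\cdot\nabla\xi=0 .
\]
Projecting the identity $(\zeta-B)g(B)u=u$ onto $u^\perp$ gives $\tilde g(B)u=[g](\zeta-B_u)^{-1}w$. Hence
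\[
Y=2\Big(\frac{S[g]}{C}(\zeta-B_u)^{-1}-1\Big)w .
\]
Since $[g]$ has the sign of $\zeta-\xi$, the field $(\zeta-\xi)Y$ has the form \eqref{eq:good}. Thus $(\zeta-\xi)\,Y\cdot\nabla f\le0$.

\emph{Its divergence.} Let $r=\tilde g-(C/S)(b-\xi)$, which is orthogonal to affine functions of $b$ under $[\,\cdot\,]$. The derivatives of $S$ and $C$ along $\frac14\nabla[g]$ are $[(b-\xi)^2\tilde g]$ and $[(b-\xi)\tilde g^2]$. Therefore
\[
\tfrac14\nabla\frac SC\cdot\nabla[g]=-\frac S{C^2}\big[(b-\xi)\tilde g\,r\big]=-\frac S{C^2}(\zeta-\xi)[r^2],
\]
where the last step uses that $(b-\xi)\tilde g-(\zeta-\xi)r$ is affine in $b$. It follows that
\[
\tfrac14\dv Y=\theta\,\frac SC\big(G(\zeta)-[g]\big)+\theta(\xi-p)-\frac S{C^2}(\zeta-\xi)[r^2].
\]
Now substitute $\zeta=\zeta(\xi)$. This adds no term to the divergence, because $Y\cdot\nabla\xi=0$ for every $\zeta$ implies $\partial_\zeta Y\cdot\nabla\xi=0$. By \eqref{eq:zeta}, $G(\zeta)-[g]=-C/(\zeta-\xi)$, and so
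\[
\tfrac14(\zeta-\xi)\dv Y\le\theta\,\big(V_B(\xi)-S\big).
\]

Let $\chi\ge0$ be smooth with compact support in $\I\setminus\{b_1,\dots,b_n,p\}$. Functions of $\xi$ are constant along $Y$, so
\[
0=\int\dv\big(\chi(\xi)(\zeta-\xi)f\,Y\big)\,du\le4\theta\int\chi(\xi)\big(V_B(\xi)-S\big)f\,du .
\]
The law of $\xi$ has no atoms. Letting $\chi$ increase to $1$ proves the lemma.
\end{proof}

By Lemma~\ref{lem:row} and Jensen's inequality, $\sum_{j\ne i}\E_a|X_{ij}|^2\le V(p+y_i)$. This is the only use of concavity. Combine it with Lemma~\ref{lem:ward} and the inequality between the arithmetic and harmonic means. For every $y\in\Omega$ with distinct coordinates, and $a=\nabla K^*(y)$, we obtain
\begin{equation}\label{eq:diff}
\sum_{j\ne i}\frac{a_i-a_j}{y_i-y_j}=\sum_{j\ne i}\frac{\tau}{\E_a|X_{ij}|^2}\ \ge\ \frac{\tau(n-1)^2}{V(p+y_i)},\qquad i=1,\dots,n .
\end{equation}
These inequalities take the place of Kummer's equation in \cite{MA}.

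\subsubsection{Proof of the upper bound}

We would like to write the radial derivative of $K^*$ as a positive combination of the left sides of \eqref{eq:diff}. This is possible when the coordinates are the critical points of a polynomial with real roots. The next lemma also shows that one can move to such a point at a small cost. Its part (c) rests on the stochastic relation between zeros and critical points used by Pereira \cite{Per} and Malamud \cite{Mal}.

\begin{lem}\label{lem:poly}
Let $y\in H$ have distinct nonzero coordinates, and put $y_0=0$. Let $x_1,\dots,x_n$ be the critical points of $Q(t)=\prod_{k=0}^n(t-y_k)$, and set
\[
\rho_i=(n+1)\Big/\sum_{k=0}^n\frac1{(x_i-y_k)^2}>0 .
\]
Then:
\begin{enumerate}
\item[(a)] $\sum_i\rho_i=|y|^2/(n+1)$;
\item[(b)] $\displaystyle\sum_jx_ja_j=\sum_i\rho_i\sum_{j\ne i}\frac{a_i-a_j}{x_i-x_j}$ for every $a\in\R^n$;
\item[(c)] $x$ is a convex combination of permutations of $y$.
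\end{enumerate}
\end{lem}

\begin{proof}
By Rolle's theorem, the $x_i$ are real, distinct, and different from the $y_k$. The function $\Phi=(n+1)Q/Q'$ is the reciprocal of $\frac1{n+1}\sum_k(t-y_k)^{-1}$. Its poles are the $x_i$, with residues $-\rho_i$. At infinity, $\Phi(t)=t-\frac{|y|^2}{(n+1)t}+O(t^{-2})$. This proves (a) and shows that
\[
\Phi(t)=t-\sum_i\frac{\rho_i}{t-x_i}.
\]

From its definition, $\Phi'=n+1-\Phi\sum_i(t-x_i)^{-1}$. A derivative has no residues, so the residue of the right side at $x_j$ vanishes. This reads
\[
x_j=\sum_{i\ne j}\frac{\rho_i+\rho_j}{x_j-x_i}.
\]
Multiplying by $a_j$, summing over $j$ and grouping the pairs gives (b).

For (c), put $P_{ik}=\rho_i/((n+1)(x_i-y_k)^2)$ for $1\le i\le n$ and $0\le k\le n$. The rows of $P$ sum to $1$, and $Q'(x_i)=0$ gives $x_i=\sum_kP_{ik}y_k$. Since $\Phi'(y_k)=n+1$, the columns of $P$ sum to $n/(n+1)$. The $n\times n$ matrix with entries $P_{ik}+P_{i0}/n$, $k\ge1$, is therefore doubly stochastic. It maps $y$ to $x$, because $\sum_{k\ge1}y_k=0=y_0$. Birkhoff's theorem gives (c).
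\end{proof}

We now prove \eqref{eq:goal}. By continuity, we may assume that $y\in\Omega$ has distinct nonzero coordinates. Let $x$ and $\rho$ be given by Lemma~\ref{lem:poly}. Since $\Omega$ and $K^*$ are convex and symmetric, (c) shows that $x\in\Omega$ and $K^*(y)\ge K^*(x)$.

For $0<s\le1$, let $a=\nabla K^*(sx)$. By (b), and by \eqref{eq:diff} at the point $sx$,
\[
\frac d{ds}K^*(sx)=\sum_jx_ja_j=s\sum_i\rho_i\sum_{j\ne i}\frac{a_i-a_j}{sx_i-sx_j}\ge\tau(n-1)^2\sum_i\frac{\rho_i\,s}{V(p+sx_i)} .
\]
Integrating from $0$ to $1$ yields
\begin{equation}\label{eq:entropy}
K^*(y)\ge\tau(n-1)^2\sum_i\rho_i\,\frac{J_V(p+x_i)}{x_i^2},
\end{equation}
where the quotient stands for its limit $1/(2V(p))$ if $x_i=0$. Each quotient is at least $1/(2v[V])$, so (a) gives \eqref{eq:goal}. This proves Theorem~\ref{thm:1}(i). \qed

\subsubsection{Proof of the lower bound}

Taking $A$ proportional to $E_{11}$ shows that $\so(X)\ge\sigma^2$, where $\sigma^2=\so(X_{11})$. By scaling, assume $|\I|=1$. Then $V_B\le\frac14$, and part (i) with $V=\frac14$ gives $\sigma^2\le3/n$. We represent
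\[
X_{11}=\sum_jb_j\Gamma_j\Big/\sum_j\Gamma_j,
\]
where the $\Gamma_j$ are independent Gamma variables of shape $\tau$ and scale $1$.

Fix $m\in\I\setminus\{p\}$, let $q$ be given by \eqref{eq:q}, and write $J=J_{V_B}$. Then
\[
J(m)=-\frac1n\sum_j\log(nq_j).
\]
Indeed, both sides tend to $0$ as $m\to p$, and by \eqref{eq:zeta} both have derivative $1/(\zeta(m)-m)$.

Fix $\delta\in(0,\frac12)$. Let $Y_1,\dots,Y_n$ be independent, with $Y_j$ distributed as $\Gamma_j$ if $q_j\le\delta$, and uniform on $[\tau(1-\delta),\tau(1+\delta)]$ otherwise. The second case occurs at most $1/\delta$ times. Let $\nu$ be the law of $(nq_jY_j)_j$ and $\mu$ the law of $(\Gamma_j)_j$. Multiplying a variable of mean $\tau$ by $c>0$ adds exactly $\tau(c-1-\log c)$ to its divergence from the law of $\Gamma_j$. Hence
\[
D(\nu\|\mu)\le\theta J(m)+C_\delta,
\]
where $C_\delta$ depends only on $\delta$.

Under $\nu$, we have $X_{11}-m=N_1/N_0$, where $N_1=\sum_jq_j(b_j-m)Y_j/\tau$ and $N_0=\sum_jq_jY_j/\tau$. These variables have means $0$ and $1$, and variances at most $3\delta$. Since $|X_{11}-m|\le1$,
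\[
\E_\nu|X_{11}-m|\le\E|N_1|+\E|N_0-1|\le4\sqrt\delta .
\]
The dual inequality \eqref{eq:dual} for $X_{11}$ now gives
\[
|m-p|\le\sigma\sqrt{2\theta J(m)}+\eta_n,\qquad\text{where }\eta_n=\inf_\delta\big(4\sqrt\delta+\sqrt{6C_\delta/n}\big)\longrightarrow0 .
\]
We may assume $\eta_n<1$, since otherwise (ii) is trivial with the choice of $\varepsilon_n$ below. Let $\kappa=(m-p)^2/(2J(m))\le\frac14$. If $|m-p|\ge\sqrt{\eta_n}$, then
\[
\theta\sigma^2\ge(1-\sqrt{\eta_n})^2\kappa\ge\kappa-\sqrt{\eta_n}.
\]

For $m$ closer to $p$ we use the variance. By \eqref{eq:q}, for every $m\in\I\setminus\{p\}$,
\[
V_B(m)\le\sum_jq_j(b_j-p)^2=V_B(p)+\frac{\sum_jq_j(b_j-m)^2(b_j+m-2p)}{\zeta-m}\le V_B(p)+2|m-p| .
\]
Moreover $V_B(p)=(\theta+1)\Var X_{11}\le(\theta+1)\sigma^2$. Since $\kappa$ is at most the maximum of $V_B$ between $p$ and $m$, we get $\kappa\le\theta\sigma^2+3/n+2\sqrt{\eta_n}$ when $|m-p|<\sqrt{\eta_n}$. Taking the supremum over $m$ proves Theorem~\ref{thm:1}(ii) with $\varepsilon_n=3/n+2\sqrt{\eta_n}$. \qed

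\begin{rem}
Theorem~\ref{thm:1} does not give the exact value of $\so(UBU^*)$ at finite $n$, and its two bounds need not match when $V_B$ is not concave. Their leading terms always agree within a factor $2$. Indeed, $J$ is convex with $J(p)=0$, so $V_B(m)=(m-p)/J'(m)\le2v[V_B]$, and one can take $V$ constant. We conjecture that the concavity assumption in the last assertion of the theorem can be dropped.
\end{rem}

\section{Relations to other distributions}\label{sec:other}

\subsection{Matrix Beta and Dirichlet distributions}

Let $W_1,\dots,W_L$ be independent standard $d\times d$ Wishart matrices over $\F$, with positive integer degrees of freedom $k_1,\dots,k_L$. Assume $L\ge2$ and $n=\sum_lk_l\ge d$. With $W=\sum_lW_l$, the matrices $Y_l=W^{-1/2}W_lW^{-1/2}$ have jointly a matrix Dirichlet distribution, and each has a matrix Beta distribution \cite{Mu}. Singular cases are allowed. The following is a matrix form of the bounds sought by Elder \cite{El}.

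\begin{cor}[Proxy variance for the matrix Beta and Dirichlet distributions]
Let $f\in[0,1]^L$ and $p=\sum_lk_lf_l/n\in(0,1)$. Then
\[
\so\Big(\sum_lf_lY_l\Big)\le\frac{n+1}{\tau(n-1)^2}\,v(p).
\]
Moreover, $\so(Y_1)$ is asymptotically equivalent to $\so(\Beta(\tau k_1,\tau(n-k_1)))$ as $n\to\infty$, uniformly in $1\le d\le n$ and $1\le k_1\le n-1$.
\end{cor}

\begin{proof}
If $Z$ is a standard Gaussian $d\times n$ matrix, then $(ZZ^*)^{-1/2}Z$ is distributed as the first $d$ rows of $U$. Hence $\sum_lf_lY_l$ is distributed as the upper left $d\times d$ block of $UBU^*$, where $B$ has eigenvalue $f_l$ with multiplicity $k_l$. The first entry of $Y_1$ has the stated Beta distribution. Both claims now follow from Corollary~\ref{cor:1}.
\end{proof}

\begin{rem}
The Dirichlet theorem of \cite{MA} should be read for directions in the simplex. Over all directions of $\R^n$ with the Euclidean norm, the optimal proxy variance of a Dirichlet vector is at least $n/(n-1)$ times that of each coordinate, as the direction $e_i-\frac1n(1,\dots,1)$ shows. By Corollary~\ref{cor:1} with $k=1$, the ratio tends to $1$ for $\Dir(\tau,\dots,\tau)$ with $\tau\in\{\frac12,1,2\}$.
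\end{rem}

\subsection{Weight distributions of unitary representations}

Let $\lambda=(\lambda_1\ge\dots\ge\lambda_n)$ be a partition, $s_\lambda$ its Schur polynomial, and $K_{\lambda\mu}$ the multiplicity of the weight $\mu$ in the corresponding representation of $U(n)$. The numbers $K_{\lambda\mu}/s_\lambda(1,\dots,1)$ form the law of the content of a uniform semistandard tableau of shape $\lambda$ with entries at most $n$. Put
\[
\bar\lambda=\frac1n\sum_i\lambda_i,\qquad \ell=\lambda_1-\lambda_n+n-1,\qquad p=\frac{\bar\lambda-\lambda_n+(n-1)/2}{\ell}.
\]

\begin{cor}
For $n\ge2$, this law is $\sigma^2$-sub-Gaussian on $\R^n$ with $\sigma^2=v(p)\,\ell^2(n+1)/(n-1)^2$. In particular,
\[
K_{\lambda\mu}\le s_\lambda(1,\dots,1)\,\exp\Big(-\frac1{2\sigma^2}\sum_i(\mu_i-\bar\lambda)^2\Big).
\]
\end{cor}

\begin{proof}
Take $\beta=2$ and $B=\diag(\lambda_i+n-i)$. For $a\in H$, the formulas of Weyl and Harish-Chandra \cite{HC} give
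\[
\frac{s_\lambda(e^{a_1},\dots,e^{a_n})}{s_\lambda(1,\dots,1)}=\E\exp\langle\diag(a),UBU^*\rangle\ \prod_{i<j}\frac{(a_i-a_j)/2}{\sinh((a_i-a_j)/2)} .
\]
The product is at most $1$. Apply \eqref{eq:KS} to $(B-\lambda_nI)/\ell$, and then use the Chernoff bound.
\end{proof}

\subsection{Spiked Gaussian matrices with a Haar prior}

An exact proxy variance can locate a phase transition, through the sub-Gaussian method of Perry, Wein, Bandeira and Moitra \cite{PWBM}. Let $g_1,\dots,g_N$ be independent Haar matrices in $O(n)$ or $U(n)$. One observes
\[
Y_{ij}=\lambda\sqrt{n/N}\,g_ig_j^*+Z_{ij},\qquad 1\le i<j\le N,
\]
where the entries of the $Z_{ij}$ are independent standard Gaussian variables over $\F$. Call the resulting law $P_\lambda$. For fixed $n$ and $N\to\infty$, the top eigenvalue of the block matrix distinguishes $P_\lambda$ from $P_0$ when $\lambda>1$; see \cite{PWBM}.

\begin{cor}
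For $0\le\lambda<1$ and all $n,N$, one has $\E_{P_0}(dP_\lambda/dP_0)^2\le(1-\lambda^2)^{-\beta n^2/2}$. Hence, for every fixed $n$, no test distinguishes $P_\lambda$ from $P_0$ with vanishing error below the spectral threshold.
\end{cor}

\begin{proof}
Let $g'$ be an independent copy of $g$. The matrices $h_i=g_i^*g_i'$ are independent and Haar distributed. The second moment equals
\[
\E\exp\Big(\frac{\beta n\lambda^2}N\sum_{i<j}\langle h_i,h_j\rangle\Big)\le\E\exp\big(\lambda^2\|M\|^2/2\big),\qquad M=\sqrt{\beta n/N}\,\sum_ih_i .
\]
By Theorem~\ref{thm:2}, $M$ is $1$-sub-Gaussian in $\R^{\beta n^2}$. With an independent standard Gaussian vector $Z$ of that dimension, the right side equals $\E e^{\lambda\langle Z,M\rangle}\le\E e^{\lambda^2\|Z\|^2/2}=(1-\lambda^2)^{-\beta n^2/2}$.
\end{proof}

\end{document}
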